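# The Lifetime of a Secret Gaussian Sensing Matrix for Independent Signals with Random Supports and Signs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A secret Gaussian sensing matrix that is used once reveals only the energy of the signal. We determine how long an approximate form of this property survives when one $m\times n$ matrix senses $T$ signals without noise. The signals are independent, their laws are invariant under permutations and sign changes of the coefficients, and their energy is spread over at least about $k$ coefficients. For $n^{1/3}\le k\le m\le\min\{n,k^{3/2}\}$, the joint law of all measurements can be simulated from the energies alone with total variation error $O(T/T_*)$, where $T_*=nk^2/m^2$. If also $k\le n/6$, a polynomial-time attack separates two equal-energy sources once $T\gg T_*$. At the usual compressed sensing rate, the lifetime of the matrix is therefore of order $n/\log^2(n/k)$. A single chosen signal of the same spread, placed among such traffic, remains hidden up to its energy for a constant times $nk/m$ uses.**

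***Index Terms*—Compressed sensing, confidentiality, key reuse, dictionary learning, total variation.**

## I. Introduction

Compressed sensing (CS) with a secret matrix can be viewed as a cipher. Bianchi, Bioglio and Magli [1] showed that Gaussian measurements depend on the signal only through its energy, provided that a new matrix is drawn for every signal. They pointed to blind source separation as the threat to a reused matrix, and left the analysis of reuse open. The question matters because renewing $mn$ secret numbers per acquisition is expensive, and may be impossible when the matrix is built into the sensor.

Reuse cannot be safe for arbitrary messages, since equal signals give equal measurements. We therefore consider the setting of blind source separation itself, in which the signals are independent and have random supports and signs. We ask how many of them can be sensed before an eavesdropper learns anything about the sources beyond their energies, such as their amplitudes or whether they are sparse at all.

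For signals spread over about $k$ coefficients, in the range (2) below, the answer is of order
$$T_*=\frac{nk^2}{m^2}.\tag{1}$$
Every attack has advantage $O(T/T_*)$, regardless of its computing power. For $k\le n/6$, a fourth-order statistic has advantage close to one when $T/T_*$ is large. The secrecy bound needs neither noise nor independence of the coefficients within a signal. Each signal may have its own amplitude profile, which may be discrete.

The main difficulty is that reused measurements can stop resembling one-time measurements at $T\approx n/m$, far below $T_*$. We therefore compare two dependent ensembles directly. We deform the sources continuously into spherical ones. By symmetry, the rate of change can be computed on a block of about $n/k$ coordinates, and the remaining coordinates act as noise for that block. Within the block, one non-spherical signal is invisible, so the leading leakage comes from pairs of signals.

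Section II gives the background and Section III states the secrecy results. Section IV derives them, and Section V presents the matching attack. Sections VI and VII discuss their scope. The longer proofs are in the Appendix.

## II. Background

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and the operator norm of a matrix. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The total variation (TV) distance is $\delta(\cdot,\cdot)$. The letters $C,c$ denote positive absolute constants. Throughout, $n$ exceeds an absolute constant and
$$n^{1/3}\le k\le m\le\min\{n,k^{3/2}\}.\tag{2}$$
We set $b=\lceil 2n/k\rceil\le 3n/k$ and $B=\{1,\dots,b\}$. A subscript $B$ selects the coordinates, or rows, in $B$.

### B. Signal Model

The matrix $A\in\mathbb R^{m\times n}$ has i.i.d. standard Gaussian entries and is independent of the signals. The $t$-th signal is $\sqrt{\mathcal E_t}\,\Phi x_t$, where $\mathcal E_t>0$ is its energy, $\Phi$ is a fixed orthonormal basis and $x_t$ is a random unit vector. The energies are fixed and may be public. Since $A\Phi$ has the law of $A$, it suffices to study
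$$Y=AX,\qquad X=[x_1,\dots,x_T].$$

A law is *symmetric* if it is invariant under signed permutations of the coordinates. A random unit vector $x$ is *$k$-spread* if its law is symmetric and
$$E\exp(k\|x_B\|^2/10)\le2 .$$

**Lemma 1.** The following vectors are $k$-spread:

- (a) a uniformly random signed permutation of any unit vector $\xi$ with $\|\xi\|_\infty^2\le1/k$;
- (b) the direction of a vector with $k$ i.i.d. standard Gaussian entries on a uniformly random support;
- (c) a uniform unit vector.

*Proof.* See the Appendix. □

### C. Security Definitions and Attack Model

The attacker sees $Y$ exactly and does not know $A$. As in [1], security is measured by the advantage $P_d-P_f$ of a detector, that is, its detection probability minus its false alarm probability. The largest advantage equals the TV distance between the two laws of $Y$.

### D. Related Works

The secrecy analyses in [1]–[4] assume a fresh matrix for each signal. Reused random projections are studied in [5], where the preservation of inner products is the intended feature. Lower bounds for dictionary learning such as [6] concern estimation of $A$, and do not exclude learning properties of the sources.

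The closest TV results compare matrix products with matrices of independent entries. For Gaussian $X$, the rescaled product $AX$ is close to an i.i.d. Gaussian matrix when $mT\ll n$ [7], [8], and this order is sharp [8]. Bubeck and Ganguly [9] treat Gram matrices of i.i.d. log-concave entries when $T^3\ll n$, up to logarithms. For proportional dimensions and i.i.d. priors, [10] and [11] conjecture that the mutual information per entry in a related denoising model does not depend on the prior, at least at low signal-to-noise ratio.

Our interpolation is in the spirit of the Lindeberg method [12]. We also use the truncated second moment method [13] and the Hermite calculus of low-degree likelihood ratios [14]. Fourth cumulants are a classical tool in source separation [15].

## III. Confidentiality of the Measurements

For $R\subseteq\{1,\dots,T\}$, let $X^R$ be obtained from $X$ by replacing the columns in $R$ with independent uniform unit vectors. Write $X^\circ$ when all columns are replaced.

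**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Assume (2), let $T\le c\,nk/m$, and let $x_1,\dots,x_T$ be independent and $k$-spread, with possibly different laws. Then, for every $R$,
$$\delta(AX,AX^R)\le C\,\frac{\sqrt{|R|\,T}}{T_*}.\tag{3}$$

The proof is in Section IV. Replacing every column gives a simulator that knows nothing about the sources except their energies.

**Corollary 1.** Under (2), any number $T$ of independent $k$-spread signals satisfies
$$\delta(AX,AX^\circ)\le C\,T/T_*.$$

*Proof.* Apply Theorem 1 if $T\le cnk/m$. Otherwise $T/T_*\ge c$, and the claim holds after enlarging $C$. □

By Lemma 1(a), the attacker may choose in advance two lists of $T$ unit vectors with entries bounded by $k^{-1/2}$. If each vector undergoes an independent secret uniform signed permutation before sensing, the two lists are $O(T/T_*)$-indistinguishable.

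A single target signal needs no randomization, and is protected for longer.

**Corollary 2.** Assume (2) and $T\le cnk/m$, and let $x_2,\dots,x_T$ be independent and $k$-spread. For any fixed unit vectors $\xi,\xi'$ with entries bounded in modulus by $k^{-1/2}$,
$$\delta\big(A[\xi,x_2,\dots,x_T],\,A[\xi',x_2,\dots,x_T]\big)\le C\frac{\sqrt T}{T_*}\le C\frac{(m/k)^{3/2}}{\sqrt n}.$$

*Proof.* Let $\Pi$ be an independent uniform signed permutation. Then $A\Pi$ has the law of $A$, and $(\Pi\xi,\Pi x_2,\dots,\Pi x_T)$ has the law of $(\Pi\xi,x_2,\dots,x_T)$. So $\xi$ may be replaced by $\Pi\xi$, and likewise $\xi'$. Apply Theorem 1 twice with $R=\{1\}$. □

## IV. Security Bounds

### A. Leakage of One Block

Fix a sufficiently small absolute constant $c_0\le10^{-7}$, and put $\eta=c_0k/m$. The constant $c$ in Theorem 1 is chosen after $c_0$. Numbers $\rho_1,\dots,\rho_T\ge0$ are *admissible* if
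$$\max_t\rho_t\le\frac{\log^2n}{k},\qquad \sum_t\rho_t\le\frac{b\eta}{12},\qquad \sum_t\rho_t^2e^{20c_0k\rho_t}\le\frac{c_0b}{m}.\tag{4}$$

Given unit vectors $U=(u_1,\dots,u_T)$ in $\mathbb R^b$, consider the matrix with columns
$$\sqrt{\rho_t}\,Gu_t+\sqrt{1-\rho_t}\,\omega_t,\tag{5}$$
where $G\in\mathbb R^{m\times b}$ and $\omega_t\in\mathbb R^m$ are independent and standard Gaussian. Let $p_U$ be its density with respect to the standard Gaussian measure $\gamma$. For a signed measure $\nu$ on the unit sphere of $\mathbb R^b$, put $\|\nu\|_{(d)}=\|\int u^{\otimes d}\,d\nu\|$.

**Proposition 1.** Let $T\le n$, let the $\rho_t$ be admissible, and let the $u_t$ be independent with symmetric laws $\mu_t$. Let $S=\sum_{t\in R}S_t(u_t)$ satisfy $|S|\le n^{24}$. Suppose that the measures $\nu_t=S_t\mu_t$ satisfy
$$\|\nu_t\|_{(d)}=0\ \text{ if } d<4\text{ or } d\text{ is odd},\qquad \|\nu_t\|_{(d)}\le w_td^2b^{-1/2}\ \text{ for all } d.\tag{6}$$
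Then
$$\big\|E[S\,p_U]\big\|_{L^1(\gamma)}\le\frac{Cm^2}{b}\Big(\sum_t\rho_t^4\Big)^{1/2}\Big(\sum_{t\in R}\rho_t^4w_t^2\Big)^{1/2}+n^{-20}.$$

*Proof.* See the Appendix. □

### B. Reduction to One Block

Assume the hypotheses of Theorem 1. Take independent standard Gaussian vectors $g_t\in\mathbb R^n$. For $s\ge0$, put
$$z_t=x_t+\sqrt{s/n}\,g_t\ \ (t\in R),\qquad z_t=x_t\ \ (t\notin R).$$
Let $V=V(s)$ have columns $v_t=z_t/\|z_t\|$. For a Borel set $\mathcal A$, define
$$F(V)=\Pr\{AV\in\mathcal A\mid V\},\qquad \varphi(s)=EF(V(s)).$$

Let $\mathcal F$ be generated by the following data for every $t$: the coordinates of $x_t$ and $z_t$ outside $B$, the orbit of $x_{t,B}$ under signed permutations, and $\|z_{t,B}\|$. Let $u_t$ be the direction of $z_{t,B}$, chosen uniformly if $z_{t,B}=0$. Given $\mathcal F$, the $u_t$ are independent and have symmetric laws $\mu_t$. Finally, set
$$e_t=\|v_{t,B}\|^2,\qquad\rho_t=\frac{e_t}{e_t+1/2},\qquad\zeta_t=k\big(\|x_{t,B}\|^2+\|g_{t,B}\|^2/n\big).$$
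The first two quantities are $\mathcal F$-measurable. The third satisfies $Ee^{\zeta_t/10}\le2(1-k/(5n))^{-b/2}\le3$.

**Lemma 2.** For $s>0$,
$$\varphi'(s)=\frac{n-1}{2(b-1)}\,E[F(V)S],\qquad S=\sum_{t\in R}S_t .$$
Given $\mathcal F$, each $S_t$ is a function of $u_t$, and (6) holds with
$$w_t=\frac{\min\{1,\kappa_t/b\}^4}{\|z_t\|^2},\qquad \kappa_t=\frac{n\|z_{t,B}\|\,\|x_{t,B}\|}{s}.$$
Moreover, $|S_t|\le n^2/s^2+n/(s\|z_t\|)$.

**Lemma 3.** For each $s\ge0$, there is an event $\mathcal T\in\mathcal F$ of probability at least $1-n^{-90}$ on which:

- $\|z_t\|^2\ge(1+s)/2$ for all $t\in R$;
- the $\rho_t$ are admissible, and $\rho_t\le8\zeta_t/k$;
- $V_{B^c}^\top V_{B^c}\succeq I/2$.

*Proofs.* See the Appendix. □

### C. Proof of Theorem 1

Assume $R\ne\emptyset$ and let $n^{-10}\le s\le n^{10}$. Condition on $\mathcal F$ and suppose that $\mathcal T$ holds.

The coordinates outside $B$ contribute to $AV$ a Gaussian matrix whose independent rows have covariance at least $I/2$. Split this matrix into white noise of variance $1/2$ and an independent remainder. Add the white noise to the contribution of $B$, and divide column $t$ by $\sqrt{e_t+1/2}$. The result is (5). Hence $AV$ is obtained from (5) through a channel that does not depend on $U$, and
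$$|E[F(V)S\mid\mathcal F]|\le\big\|E[Sp_U\mid\mathcal F]\big\|_{L^1(\gamma)}.$$
Lemmas 2 and 3 give $|S|\le n^{24}$ and the other hypotheses of Proposition 1.

For $s\ge1$ we have $\|z_{t,B}\|^2\le2s\zeta_t/k$ and $\|x_{t,B}\|^2\le\zeta_t/k$, so $\kappa_t/b\le\zeta_t/\sqrt s$. Consequently, for every $s$,
$$w_t\le C(1+\zeta_t^4)(1+s)^{-3}\quad\text{on }\mathcal T.$$

The function $\|z\|^{-2}$ is superharmonic, so $E\|z_t\|^{-2}\le1$ and $\|S\|_{L^2}\le2n^{23}$. The complement of $\mathcal T$ therefore contributes at most $2n^{-22}$ to $|E[FS]|$. The prefactor in Lemma 2 is at most $k$. Proposition 1, the Cauchy–Schwarz inequality and the bounded moments of $\zeta_t$ now give
$$|\varphi'(s)|\le C\,k\,\frac{m^2}{b}\,\frac{\sqrt{|R|T}}{k^4(1+s)^3}+Cn^{-19}\le\frac{C\sqrt{|R|T}}{T_*(1+s)^3}+Cn^{-19}.$$

It remains to treat the endpoints. At $s=n^{10}$, removing the mean $x_t$ from $z_t$ changes its law by at most $\sqrt{n/s}$ in TV. Thus $\delta(V(s),X^R)\le n^{-3}$.

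At $s=n^{-10}$, we have $E\|V^\top V-X^\top X\|_F\le4n^{-4}$. By Lemma 3 at $s=0$, $X^\top X\succeq I/2$ except with probability $n^{-90}$. In that case Pinsker's inequality for Gaussians bounds the conditional TV distance by $C\sqrt m\|V^\top V-X^\top X\|_F$. Thus $\delta(AV(s),AX)\le Cn^{-3}$.

Integrate the bound on $\varphi'$ and take the supremum over $\mathcal A$. Since $1/T_*\ge1/n$, the additive errors are absorbed in (3). □

## V. Attacks to CS Measurements

Group the columns of $Y$ into $\lfloor T/2\rfloor$ disjoint pairs. For the $i$-th pair $(y,y')$, define
$$\Psi_i=y^{\otimes4}+y'^{\otimes4}-\Big(\frac{y+y'}{\sqrt2}\Big)^{\otimes4}-\Big(\frac{y-y'}{\sqrt2}\Big)^{\otimes4}.$$
Let $\hat\Theta$ be the average of $\langle\Psi_i,\Psi_j\rangle$ over $i<j$. Each term is a signed sum of sixteen fourth powers of inner products, so $\hat\Theta$ takes $O(mT^2)$ operations.

**Theorem 2.** Assume (2), $k\le n/6$ and $T\ge T_*$. Let the columns of $X$ be independent and uniform among vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Put $\lambda=\min\{T/T_*,n\}$. The test
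$$\hat\Theta>\lambda^{-1/2}m^2/T_*$$
distinguishes $AX$ from $AX^\circ$ with advantage at least $1-C\lambda^{-1/16}$.

*Proof.* See the Appendix. □

Both sources are $k$-spread and have unit energy. The scale $T_*$ in Corollary 1 is therefore optimal.

## VI. Discussion

### A. Confidentiality vs. Signal Recovery

With high probability, one Gaussian matrix with $m\asymp k\log(n/k)$ rows permits recovery of all $k$-sparse signals [16]. At this rate, and in the range of Theorem 2, $T_*\asymp n/\log^2(n/k)$. Corollary 2 then applies for order $n/\log(n/k)$ uses, with advantage $O(n^{-1/2}\log^{3/2}n)$. Extra measurements have a cost that is absent from the one-time setting: doubling $m$ divides $T_*$ by four.

In terms of dictionary learning, $T_*$ is the order of the sample size at which sparse combinations of an unknown Gaussian dictionary first become distinguishable from spherical ones. At that order, a polynomial-time test is as good as any test.

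### B. Scope of the Guarantee

The secrecy bounds survive independent noise, quantization and normalization, by data processing.

They do not say that $Y$ is independent of the whole matrix $X$. Indeed, $\langle y_t,y_{t'}\rangle/m$ is an unbiased, noisy estimate of $\langle x_t,x_{t'}\rangle$. What is hidden is the full list of source laws or amplitude profiles (Corollary 1), and any one target signal, including its support and signs (Corollary 2). Known-plaintext and adaptive attacks are not covered.

## VII. Conclusions and Future Work

For independent $k$-spread sources in the range (2), the measurements from one secret Gaussian matrix can be simulated from the energies for $T\ll nk^2/m^2$ signals. For $k\le n/6$, this fails once $T\gg nk^2/m^2$.

The restriction $k\ge n^{1/3}$ is needed in Lemma 4 below, and we do not know whether it can be removed. The limiting advantage at $T\asymp T_*$ and the optimal range of Corollary 2 also remain open.

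## Appendix

Besides standard Gaussian concentration and singular value bounds, we use four published results.

- **Hypercontractivity** [17]. A polynomial $P$ of degree $d$ in Gaussian variables satisfies $\|P\|_{L^p}\le(p-1)^{d/2}\|P\|_{L^2}$ for $p\ge2$.
- **Matrix Chernoff bound** [18]. Let $M$ be a sum of independent positive semidefinite $b\times b$ matrices of norm at most $L$. Then $\Pr\{\|M\|\ge x\}\le b\,2^{-x/L}$ for $x\ge6\|EM\|$.
- **Wishart bound** [19, Th. 2.1]. Let $Z$ be $n\times T$ with independent centered Gaussian entries of variance at most $\sigma_*^2$. Suppose that the variances sum to $1$ in each column and to at most $\sigma^2$ in each row. Then
$$E\|Z^\top Z-I\|\le C(\sigma+\sigma^2+\sigma_*\sqrt{\log n}+\sigma_*^2\log n).$$
- **Anticoncentration** [20]. A nonzero polynomial $P$ of degree at most $d$ in Gaussian variables satisfies $\Pr\{|P|\le\epsilon E|P|\}\le Cd\,\epsilon^{1/d}$.

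A symmetric probability measure $\mu$ on the unit sphere of $\mathbb R^b$ has covariance $I/b$ and vanishing odd moments. Hence
$$\|\mu\|_{(d)}^2=\iint\langle u,u'\rangle^d\,d\mu\,d\mu\le1/b\qquad(d\ge2).\tag{7}$$

### 1) Proof of Lemma 1

In case (a), Hoeffding's comparison with sampling with replacement bounds the expectation by
$$\Big(\frac1n\sum_je^{k\xi_j^2/10}\Big)^b\le\Big(1+\frac{k}{5n}\Big)^b\le e^{0.6}<2.$$

In case (b), write $x=g/\|g\|$. Then $k\|x_B\|^2=E[\|g_B\|^2\mid x]$. By Jensen's inequality and the same comparison, the expectation is at most $Ee^{\|g_B\|^2/10}\le(1+0.12k/n)^b<2$.

In case (c), argue in the same way with $g\sim\mathcal N(0,(k/n)I)$. The bound is $(1-k/(5n))^{-b/2}<2$. □

### 2) Proof of Lemma 2

For $t\in R$, the density $f_t$ of $z_t$ satisfies $\partial_sf_t=\Delta f_t/(2n)$. In polar coordinates,
$$\Delta=r^{1-n}\partial_r\,r^{n-1}\partial_r+r^{-2}\sum_{j<l}L_{jl}^2,$$
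where $L_{jl}$ generates rotations of coordinates $j,l$. The radial part integrates to zero against $F$, which depends only on directions.

A common permutation of coordinates preserves $F$ and all source laws. All pairs $(j,l)$ therefore contribute equally. We may replace their sum by $\frac{n(n-1)}{b(b-1)}\Lambda$, where $\Lambda=\sum_{j<l\le b}L_{jl}^2$ is the spherical Laplacian in $u_t$.

Write $f_t$ as a mixture over $x_{t,B^c}$ and the orbit of $x_{t,B}$. Identifying $\mu_t$ with its density on the sphere, we obtain the formula for $\varphi'$ with
$$S_t=\frac{\Lambda\mu_t(u_t)}{b\|z_t\|^2\,\mu_t(u_t)}.$$

If $x_{t,B}=0$, then $\mu_t$ is uniform and $S_t=0$. Otherwise
$$\mu_t(u)\propto\int e^{\kappa_t\langle u,\xi\rangle}\,d\mu_t^0(\xi),$$
where $\mu_t^0$ is uniform on the normalized orbit. Thus $|\Lambda\mu_t|\le(\kappa_t^2+b\kappa_t)\mu_t$. Together with $\kappa_t\le n\|z_t\|/s$, this bounds $|S_t|$.

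To verify (6), expand in spherical harmonics. The kernel $\langle u,u'\rangle^d$ is positive semidefinite and rotation invariant. So $\|\nu\|_{(d)}^2$ is a nonnegative combination of the squared norms of the harmonic components of $\nu$ of degrees $\ell\le d$ with $\ell\equiv d\pmod 2$.

By symmetry, $\mu_t^0$ has no component of odd degree or of degree two. By the Funk–Hecke formula, passing from $\mu_t^0$ to $\mu_t$ multiplies degree $\ell$ by
$$\frac{I_{b/2-1+\ell}(\kappa_t)}{I_{b/2-1}(\kappa_t)}\le\min\{1,\kappa_t/b\}^\ell.$$
Here the bound by $1$ holds because the smoothing is a Markov operator. The other bound follows from $I_{a+1}(\kappa)\le\kappa I_a(\kappa)/(2a+2)$, which holds term by term in the Bessel series.

Finally, $\Lambda$ removes degree zero and multiplies degree $\ell\le d$ by a number of modulus $\ell(\ell+b-2)\le d^2b$. Applying (7) to $\mu_t^0$ gives (6). □

### 3) Proof of Lemma 3

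Except with probability $Te^{-cn}$, all $t$ satisfy $\|g_t\|^2\ge3n/4$ and $|\langle x_t,g_t\rangle|\le\sqrt n/4$. These imply the first property, which in turn gives $\rho_t\le2e_t\le8\zeta_t/k$.

*Admissibility.* Except with probability $3n^{-99}$, all $\zeta_t$ are at most $1000\log n$. Truncated at this level, the independent variables $(1+\zeta_t^2)e^{160c_0\zeta_t}$ have bounded means and are at most $n^{1/20}$. The scalar Chernoff bound shows that, except with probability $O(n^{-99})$,
$$\sum_t(1+\zeta_t^2)e^{160c_0\zeta_t}\le CT+n^{1/10}\le C'c\,nk/m.$$
Since $bk\ge2n$, this gives (4) when $c$ is small enough.

*Rows of $V$.* Under (4) we have $e_t\le\rho_t$. Given $\mathcal F$, the matrix Chernoff bound and (2) yield
$$\Pr\Big\{\Big\|\sum_t\rho_tu_tu_t^\top\Big\|>\eta/2\Big\}\le b\,2^{-c_0k^2/(2m\log^2n)}\le e^{-n^{1/7}}.\tag{8}$$
Outside this event, $\|V_B\|^2\le c_0$. By symmetry and a union bound, except with probability $O(n^{-98})$, every row of $V$ has squared norm at most $c_0$ and every entry has square at most $\sigma_*^2=\log^2n/k$.

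*The Gram matrix.* Condition on moduli $|V_{jt}|$ with these properties. The signs of $V$ are independent and uniform. Multiply each entry by the modulus of an independent standard Gaussian, obtaining a Gaussian matrix $Z$ with
$$E[Z^\top Z-I\mid V]=\tfrac2\pi(V^\top V-I).$$

Let $D$ be the largest deviation of a singular value of $Z$ from $1$. Then $D\le\|Z^\top Z-I\|\le2D+D^2$, and $D$ is $\sigma_*$-Lipschitz in the underlying standard Gaussians. For $p=\log^2n$, the Wishart bound and Gaussian concentration give $\|D\|_{L^{2p}}\le C\sqrt{c_0}+o(1)$.

By Jensen's inequality, $\|V^\top V-I\|$ has $L^p$ norm at most $1/8$. It therefore exceeds $1/4$ with probability at most $2^{-p}$. Otherwise $V_{B^c}^\top V_{B^c}\succeq(3/4-c_0)I\succeq I/2$.

Take $\mathcal T$ to be the event that the first property, (4) and the third property hold. It belongs to $\mathcal F$. □

### 4) A Truncated Second Moment

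In the setting of Proposition 1, let $\mathcal G=\{\|\sum_t\rho_tu_tu_t^\top\|\le\eta/2\}$. Let $\tilde p_U$ be the density of (5) with $\tau_t=2\rho_t$ in place of $\rho_t$.

**Lemma 4.** If $U'$ is an independent copy of $U$, then
$$E\big[1_{\mathcal G}(U)1_{\mathcal G}(U')\langle\tilde p_U,\tilde p_{U'}\rangle_{L^2(\gamma)}\big]\le C.$$

*Proof.* Put $\beta_t=\tau_t^2e^{10m\tau_t\eta}$ and $\beta=\sum_t\beta_t$. We may assume $\beta>0$. By (2) and (4),
$$\beta\le4c_0b/m,\qquad m\max_t\tau_t^2=o(1),\qquad b\le3m^2.\tag{9}$$

Let
$$M_\tau(x,x')=(1-\tau^2)^{-1/2}\exp\frac{2\tau xx'-\tau^2(x^2+x'^2)}{2(1-\tau^2)}$$
be the Mehler kernel. Integrating row by row gives $\langle\tilde p_U,\tilde p_{U'}\rangle=W_T^m$, where
$$W_t=E_{a,a'}\prod_{v\le t}M_{\tau_v}(\langle a,u_v\rangle,\langle a',u_v'\rangle)$$
and $a,a'$ are independent standard Gaussian vectors in $\mathbb R^b$.

We expose the pairs $(u_t,u_t')$ in order. Let $\mathcal G_t$ be the event that $\sum_{v\le t}\tau_vu_vu_v^\top$ and its primed version both have norm at most $\eta$. These events decrease with $t$. With $\tilde\tau_v=\tau_v/(1-\tau_v^2)$, define
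$$N_t=\sum_{v\le t}\tilde\tau_vu_vu_v'^\top,\qquad P_t=\sum_{v\le t}\tau_v\tilde\tau_vu_vu_v^\top,\qquad Q_t=\|N_t\|_F^2,$$
and define $P_t'$ likewise. On $\mathcal G_t$ we have $\|N_t\|\le2\eta$, $Q_t\le b$, $\|P_t\|\le\eta/8$ and $\operatorname{tr}P_t\le2\beta$.

*Step 1: control of $Q_t$.* We have
$$Q_t=Q_{t-1}+2\tilde\tau_t\,u_t^\top N_{t-1}u_t'+\tilde\tau_t^2 .$$
Given the past, $u_t^\top N_{t-1}u_t'$ has an even law with variance $Q_{t-1}/b^2$. Use $\cosh x\le1+x^2e^{|x|}/2$. For $0<\theta\le2m$, on $\mathcal G_{t-1}$,
$$E[e^{\theta Q_t}\mid\text{past}]\le\exp\big(\theta(1+8m\beta_t/b^2)Q_{t-1}+2\theta\beta_t\big).$$
Iterate backward from $\theta=m$. By (9), the parameter stays below $2m$. Thus $E[1_{\mathcal G_t}e^{mQ_t}]\le e^{4m\beta}$. Writing $Q_t^+=\max\{Q_t-4\beta,0\}$, we get
$$E[1_{\mathcal G_t}e^{mQ_t^+}]\le2.\tag{10}$$

*Step 2: increments of $W_t$.* Work on $\mathcal G_{t-1}$ and omit the subscript $t-1$. Weighting $(a,a')$ by the first $t-1$ kernels gives a centered Gaussian law with covariance
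$$\Sigma=\begin{pmatrix}I+P&-N\\-N^\top&I+P'\end{pmatrix}^{-1}.$$
Its blocks are $\Sigma_{11}=(I+P-N(I+P')^{-1}N^\top)^{-1}$ and $\Sigma_{12}=\Sigma_{11}N(I+P')^{-1}$, and similarly for $\Sigma_{22}$. Hence, for $i=1,2$,
$$\|\Sigma_{12}\|\le4\eta,\quad\|\Sigma_{12}\|_F^2\le4Q,\quad\|\Sigma_{ii}-I\|\le\eta,\quad\|\Sigma_{ii}-I\|_*\le4(\beta+Q).$$

Set $\chi=u_t^\top\Sigma_{12}u_t'$, $\alpha=u_t^\top(\Sigma_{11}-I)u_t$ and $\alpha'=u_t'^\top(\Sigma_{22}-I)u_t'$. A two-dimensional Gaussian integral gives
$$W_t/W_{t-1}=\big((1-\tau_t\chi)^2-\tau_t^2\alpha\alpha'\big)^{-1/2}.$$
The $2m$-th power of this ratio is at most $\exp(2m\tau_t\chi+2m\tau_t^2(\chi^2+|\alpha\alpha'|))$. Its average over the sign of $u_t$ is at most
$$1+C\beta_t(m^2\chi^2+m|\alpha\alpha'|).$$

Given the past, $E\chi^2\le4Q/b^2$. Also, $\alpha$ and $\alpha'$ are independent, each with mean modulus at most $4(\beta+Q)/b$. Therefore
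$$E[(W_t/W_{t-1})^{2m}\mid\text{past}]\le e^{D_t},\qquad D_t=\frac{C\beta_t}{b^2}\big(m^2Q_{t-1}+m(\beta+Q_{t-1})^2\big).$$
It follows that $E[1_{\mathcal G_T}W_T^{2m}e^{-\sum_tD_t}]\le1$.

*Step 3: conclusion.* On $\mathcal G_T$, use $Q_t\le4\beta+Q_t^+$ and $Q_t^+\le b$ to obtain
$$\sum_tD_t\le C\frac{m^2\beta^2+m\beta^3}{b^2}+C\Big(\frac{m^2}{b^2}+\frac mb\Big)\sum_t\beta_tQ_{t-1}^+\le C+\sum_t\frac{\beta_t}{\beta}\,mQ_{t-1}^+ .$$
The last inequality uses (9) and the smallness of $c_0$. By convexity and (10), $E[1_{\mathcal G_T}e^{\sum_tD_t}]\le C$. The Cauchy–Schwarz inequality now gives $E[1_{\mathcal G_T}W_T^m]\le C$. □

### 5) Proof of Proposition 1

Let $q=E[Sp_U]$ and $J=\lceil\log^2n\rceil$. A superscript $\le J$ denotes the part of the Hermite expansion of total degree at most $J$.

*Step 1: the Hermite coefficients.* Let $H_d$ be the vector of orthonormal Hermite polynomials of degree $d$ on $\mathbb R^m$. It has at most $m^d$ entries. The coefficients of $p_U$ with degree $d_v$ in column $v$ form the tensor
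$$E_G\bigotimes_v\rho_v^{d_v/2}H_{d_v}(Gu_v).$$

Let $G'$ be an independent copy of $G$, and define
$$K_d(\nu,\nu')=\Big\langle\int H_d(Gu)\,d\nu,\ \int H_d(G'u)\,d\nu'\Big\rangle.$$
Since $E[H_d(Gu)H_d(Gu')^\top]=\langle u,u'\rangle^dI$, hypercontractivity gives
$$\|K_d(\nu,\nu')\|_{L^p}\le(p\sqrt m)^d\,\|\nu\|_{(d)}\|\nu'\|_{(d)}\qquad(p\ge2).\tag{11}$$

Put $\pi_t^t=\nu_t$, and $\pi_v^t=\mu_v$ for $v\ne t$. Then
$$\|q^{\le J}\|_{L^2}^2=\sum_{t,t'\in R}\ \sum_{d_1+\dots+d_T\le J}E\prod_v\rho_v^{d_v}K_{d_v}(\pi_v^t,\pi_v^{t'}).\tag{12}$$

*Step 2: cancellation.* Call $v$ *heavy* if $d_v\ge4$. By symmetry and (6), a nonzero term in (12) has all $d_v$ even, and both $t$ and $t'$ heavy.

It must also have at least two distinct heavy indices. Suppose that $t=t'$ is the only one. The other factors have degree zero or two, so they depend on $G$ only through $GG^\top$. Replace $G$ by $GO$ and average over a uniform orthogonal matrix $O$. This replaces $\nu_t$ by a uniform measure of the same total mass, which is zero.

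*Step 3: the remaining terms.* Every factor of degree two equals $\rho_v^2K_*$, where
$$K_*=\tfrac12\langle GG^\top/b-I,\ G'G'^\top/b-I\rangle.$$

For $2\le p\le m$, the $L^p$ norm of $\|G'G'^\top/b-I\|_F$ is at most $Cm/\sqrt b$. For $b\ge m$, this follows by multiplying the operator norm bound $C\sqrt{m/b}$ by $\sqrt m$. For $b<m$, it follows from the bound $\sqrt m+\|G'\|^2/\sqrt b$.

Given $G'$, the variable $K_*$ is a centered quadratic polynomial with variance $\|G'G'^\top/b-I\|_F^2/(2b)$. Hence $\|K_*\|_{L^p}\le Cpm/b$.

In each term of (12), distinguish two heavy indices. Take $t,t'$ if they differ, and otherwise take $t$ and one other heavy index. Apply Hölder's inequality with exponent $2$ for the product of the degree-two factors, exponent $8$ for each distinguished factor, and exponent $J$ for each of the at most $J/4$ other heavy factors. We sum the three contributions separately.

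- By (4), the degree-two factors contribute at most
$$1+\sum_{j\ge1}\frac1{j!}\Big(\frac{Cjm}{b}\sum_v\rho_v^2\Big)^j\le2 .$$
- By (2) and (4), $J^2\sqrt m\max_v\rho_v=o(1)$. By (7) and (11), the undistinguished heavy factors therefore contribute at most $\prod_v(1+2J^4m^2\rho_v^4/b)\le2$.
- A distinguished index $v$, summed over $d_v\ge4$, contributes at most $Cm^2\rho_v^4w_v^i/b$. Here $i\in\{0,1,2\}$ counts the occurrences of $\nu_v$ in its factor.

Consequently,
$$\|q^{\le J}\|_{L^2}^2\le\frac{Cm^4}{b^2}\Big[\Big(\sum_{t\in R}\rho_t^4w_t\Big)^2+\sum_{t\in R}\rho_t^4w_t^2\sum_v\rho_v^4\Big].\tag{13}$$
By Cauchy–Schwarz, the first term in brackets is at most the second.

*Step 4: high degrees.* Write $q=q_1+q_2$, where $q_1=E[S1_{\mathcal G}p_U]$. The Chernoff estimate (8) applies, so $\|q_2\|_{L^1}\le n^{24}e^{-n^{1/7}}$.

Each entry of (5) is standard Gaussian. By Hölder's inequality and hypercontractivity, each Hermite coefficient of $p_U$ of degree at most $J$ has modulus at most $J^{J/2}$. There are at most $(mT+1)^J$ such coefficients. Therefore
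$$\|q_2^{\le J}\|_{L^2}\le\exp(C\log^3n-n^{1/7}).$$

Doubling every $\rho_t$ multiplies the coefficients of total degree $j$ by $2^{j/2}$. Thus $q_1$ is an Ornstein–Uhlenbeck smoothing of $E[S1_{\mathcal G}\tilde p_U]$. Densities are nonnegative, so Lemma 4 gives
$$\|q_1-q_1^{\le J}\|_{L^2}^2\le2^{-J}\big\|E[S1_{\mathcal G}\tilde p_U]\big\|_{L^2}^2\le Cn^{48}2^{-J}.$$

Finally,
$$\|q\|_{L^1}\le\|q^{\le J}\|_{L^2}+\|q_2^{\le J}\|_{L^2}+\|q_1-q_1^{\le J}\|_{L^2}+\|q_2\|_{L^1}.$$
The last three terms sum to less than $n^{-20}$, and (13) bounds the first. □

### 6) Proof of Theorem 2

Under either hypothesis, let $\mathcal K$ be the fourth cumulant tensor of a source vector. Given $A$, the $\Psi_i$ are i.i.d. with mean $A^{\otimes4}\mathcal K$. Hence
$$E[\hat\Theta\mid A]=\Theta:=\|A^{\otimes4}\mathcal K\|^2.$$
Put $\theta_*=m^2/T_*$ and $\epsilon=\lambda^{-1/2}$.

*Fluctuations.* Let $h=E[\langle\Psi_1,\Psi_2\rangle^2\mid A]$. The conditional second moment operator of $\Psi_1$ has Frobenius norm $\sqrt h$. The variance formula for a U-statistic therefore gives
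$$\operatorname{Var}(\hat\Theta\mid A)\le C\big(\Theta\sqrt h/T+h/T^2\big).$$

For independent source vectors $x,x'$, the product $\langle Ax,Ax'\rangle$ is conditionally a sum of $m$ i.i.d. terms with mean $\langle x,x'\rangle$. Thus
$$Eh\le CE\langle Ax,Ax'\rangle^8\le C\big(m^4+m^8E\langle x,x'\rangle^8\big).$$
For uniform sources, $E\langle x,x'\rangle^8\le Cn^{-4}$. For sparse sources, the overlap $L$ of the supports is hypergeometric with mean $k^2/n$, and
$$E\langle x,x'\rangle^8\le Ck^{-8}EL^4\le C(n^{-4}+n^{-1}k^{-6}).$$
By (2), $Eh\le Cm^4$ in both cases. Since $T\epsilon\theta_*\ge\sqrt\lambda\,m^2$, Chebyshev's inequality gives
$$\Pr\big\{|\hat\Theta-\Theta|\ge\tfrac12\max(\Theta,\epsilon\theta_*)\big\}\le C\lambda^{-1/2}.\tag{14}$$

*Uniform sources.* Here $\langle\mathcal K,w^{\otimes4}\rangle=-6\|w\|^4/(n^2(n+2))$. It follows that
$$E\sqrt\Theta\le6n^{-3}E\|AA^\top\|_F^2\le18m/n\le18\sqrt{\theta_*/n}.$$
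By Markov's inequality, $\Pr\{\Theta>\epsilon\theta_*/2\}\le C\lambda^{-1/4}$.

*Sparse sources.* The diagonal entries of $\mathcal K$ sum to $1/k-3/n\ge1/(2k)$, so $\|\mathcal K\|^2\ge1/(4nk^2)$. Each entry of $A^{\otimes4}\mathcal K$ with four distinct indices has second moment $\|\mathcal K\|^2$. Hence $E\Theta\ge c\theta_*$. Since $\Theta$ is a nonnegative polynomial of degree eight in $A$, anticoncentration gives
$$\Pr\{\Theta<2\epsilon\theta_*\}\le C\lambda^{-1/16}.$$

Combining these two estimates with (14) bounds both error probabilities by $C\lambda^{-1/16}$. □
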